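# Nearly Tight Bounds on the Number of Breakpoints in the Parametric Inverse Spanning Tree Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The inverse spanning tree problem asks for the least total absolute change in arc costs that makes a given spanning tree minimum. Ahuja and Orlin solved it in $O(n^2\log n)$ time on a graph with $n$ nodes and $m$ arcs, by treating it as a node weighted matching problem on a path graph. We study how far this efficiency can extend when the costs are linear functions of a parameter. The optimal value is then piecewise linear, and a theorem of Dey implies that it has $O(mn^{1/3})$ breakpoints. We show that this bound is tight to within a factor of $O(\log^{2/3}n)$. For all sufficiently large $n$ and all $m$ with $2n\le m\le n(n-1)/2$, we construct a simple graph and a spanning tree of depth two for which there are $\Omega(mn^{1/3}/\log^{2/3}n)$ breakpoints. On complete graphs, listing the breakpoints therefore takes $\Omega(n^{7/3}/\log^{2/3}n)$ time in the worst case. The same construction gives $\Omega(mn^{1/3}/\log^{2/3}n)$ breakpoints for the minimum cost of two arc-disjoint spanning trees, when $m\ge 4n$ and parallel arcs are allowed.

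## 1. INTRODUCTION

This paper concerns the sensitivity of the inverse spanning tree problem to its cost data. Let $G=(N,A)$ be a connected undirected graph with $n$ nodes and $m$ arcs, and let $T$ be a spanning tree of $G$. For a nontree arc $e$, let $\mathbf P[e]$ be the set of arcs on the path in $T$ that joins the endpoints of $e$. For a cost vector $c$ and a set $X$, we write $c(X)=\sum_{e\in X}c_e$. Graphs are simple except in Section 5. The standard facts about matroids that we use can be found in Schrijver [2003]. We begin with three definitions.

**Inverse Spanning Tree Problem.** Given $G$, $T$ and $c$, minimize $\sum_{e\in A}|d_e-c_e|$ over all cost vectors $d$ for which $T$ is a minimum spanning tree.

**Path Graph.** This bipartite graph has the tree arcs on one side and the nontree arcs on the other. It joins each nontree arc $e$ to the members of $\mathbf P[e]$.

**Parametric Inverse Spanning Tree Problem.** Each arc has a cost $c_e(\lambda)=c_e^0+\lambda c_e^1$, and we seek the optimal value $z(\lambda)$ of the inverse problem for every real $\lambda$. The function $z$ is convex and piecewise linear. A *breakpoint* is a value of $\lambda$ at which its slope changes. This problem arises, for example, when we have two estimates of the costs and want to know how well each mixture of them explains an observed tree.

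Sokkalingam, Ahuja and Orlin [1999] solved the problem with fixed costs in $O(n^3)$ time. Ahuja and Orlin [1998] showed that its dual is a node weighted matching problem on the path graph. They represented that graph by a network with $O(m\log n)$ arcs and obtained an $O(n^2\log n)$ algorithm. Hochbaum [2003] treated convex deviation costs. For polynomially bounded integer costs, the randomized flow algorithm of Chen et al. [2022] solves the network formulation in $m^{1+o(1)}$ time, so the exponent of the running time cannot be improved further. We show that the parametric problem admits no comparable bound if the answer has to be written out.

Because node weighted matching is a matroid problem, a theorem of Dey [1998] limits the number of breakpoints to $O(mn^{1/3})$. Our main result, Theorem 2, gives instances with

$$\Omega\!\left(mn^{1/3}/\log^{2/3}n\right)$$

breakpoints, for all sufficiently large $n$ and $2n\le m\le n(n-1)/2$. In these instances the tree has depth two, the tree arcs have constant costs, and all coefficients are integers of $O(\log m)$ bits. The exponent of $n$ is thus determined throughout this range. We do not close the remaining gap of $\log^{2/3}n$.

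The closest earlier work is that of Eppstein [1998]. He used convex polygons in line arrangements to construct matroids of rank $r$ on $m$ elements with $\Omega(mr^{1/3})$ breakpoints. That result places no limit on the size of the structure describing the matroid, whereas a path graph is described by two endpoints per arc. A direct transfer of polygons to a path graph spends a tree arc on each side of each polygon. An example with $r$ lines and $r^{4/3}$ sides then needs $n=\Omega(r^{4/3})$, and so it yields only about $n^{1/4}$ breakpoints per line.

The published lower bounds that we know for uniform and graphic matroids are much smaller. For uniform matroids, which arise here when all the paths $\mathbf P[e]$ coincide, Tóth [2001] obtained $m\,2^{\Omega(\sqrt{\log r})}$ for $m\ge 2r$. For minimum spanning trees, Eppstein [2023] obtained $\Omega(m\log n)$. For halving lines, which correspond to uniform matroids of rank $m/2$, a recent preprint (OpenAI [2026]) lowers the exponent in Dey's bound. Our result shows that no such saving is possible for path graphs.

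The proof has two parts. In Section 3, we go in the direction opposite to that of Ahuja and Orlin and embed a sparse network in a path graph. In Section 4, which contains the main idea, we build a network with $O(k^3\log^2k)$ arcs in which $\Theta(k^3)$ linear costs produce $\Omega(k^4)$ breakpoints. Section 5 applies this network to pairs of spanning trees.

## 2. THE MATCHING FORMULATION AND AN UPPER BOUND

In this section, we state the two earlier results that we need. Call a set $X\subseteq A$ *matchable* if its members can be assigned to distinct tree arcs, with each tree arc of $X$ assigned to itself and each nontree arc $e$ of $X$ assigned to a member of $\mathbf P[e]$. The matchable sets are the independent sets of a transversal matroid $\mathcal M$ of rank $n-1$. The duality argument in Section 2 of Ahuja and Orlin [1998], together with their Lemma 1, gives the following formula.

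**Property 1.** *The optimal value of the inverse spanning tree problem is $c(T)-\min\{c(B): B\text{ is a basis of }\mathcal M\}$.*

In particular, $z$ is convex and piecewise linear. Dey [1998] proved that if a matroid of rank $r$ has $m$ elements with costs linear in $\lambda$, then the minimum cost of a basis has $O(mr^{1/3})$ breakpoints. The two results together give the upper bound.

**Theorem 1.** *Every instance of the parametric inverse spanning tree problem has $O(mn^{1/3})$ breakpoints.*

A lower bound for $z$ also applies to the optimal solutions. Every optimal $d$ satisfies $d_e\le c_e$ on tree arcs and $d_e\ge c_e$ on nontree arcs. Otherwise, resetting $d_e$ to $c_e$ would keep $T$ minimum and reduce the deviation. Hence $z$ is linear on any interval on which some optimal solution $d(\lambda)$ is linear. A piecewise linear optimal solution therefore has at least as many pieces as $z$.

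## 3. EMBEDDING A NETWORK IN A PATH GRAPH

In this section, we reduce our task to the construction of a directed network. A *supply network* is an acyclic directed graph $D=(V,E)$ without parallel arcs, in which each node has at most two outgoing arcs. We write $\nu=|V|$. The nodes with no outgoing arc are called *terminals*. A set of $I\ge1$ nodes, each with exactly one outgoing arc, is designated as the set of *inputs*. Each input holds $R$ *supplies*, and each supply has a cost that is linear in $\lambda$.

A set $F$ of supplies is *routable* if there are arc-disjoint directed paths, one for each member of $F$, that lead from the inputs holding these supplies to distinct terminals. Let $\kappa(v)=1$ if $v$ is a terminal, and let $\kappa(v)$ be the outdegree of $v$ otherwise. The next lemma is a form of the classical relation between gammoids and transversal matroids (Ingleton and Piff [1973]).

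**Lemma 1.** *A set $F$ is routable if and only if we can assign each supply in $F$ to its input, and each arc in $E$ to one of its endpoints, so that every node $v$ receives at most $\kappa(v)$ objects.*

**Proof.** Describe an assignment by the set $E'$ of arcs assigned to their heads. Let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ count the arcs of $E'$ entering and leaving $v$, and let $F(v)$ count the members of $F$ held at $v$. The conditions on the assignment are

$$F(v)+\mathrm{in}(v)\le \mathrm{out}(v)\ \text{ at each nonterminal } v,\qquad \mathrm{in}(v)\le1\ \text{ at each terminal } v. \tag{1}$$

The arcs of a routing satisfy (1). Conversely, suppose that $E'$ satisfies (1). From each supply in turn, follow unused arcs of $E'$. By the first condition, a walk cannot get stuck at a nonterminal. Since $D$ is acyclic, it ends at a terminal. By the second condition, different walks end at different terminals. ♦

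The empty set is routable. Hence Lemma 1 shows that the routable sets form a matroid, obtained from a transversal matroid by contracting $E$. We call it the *routing matroid*. Its rank is at most the number of terminals. Let $h(\lambda)$ denote the minimum cost of one of its bases.

**Lemma 2.** *Let a supply network and a bounded interval $J$ be given. Suppose that $n\ge8\nu$, that $2n\le m\le n(n-1)/2$, and that $RI\le m/16$. Then there is an instance of the parametric inverse spanning tree problem with $n$ nodes and $m$ arcs for which $z+h$ is constant on $J$. Its tree has depth two, and its tree arcs have constant costs.*

**Proof.** Take a root $\rho$. Join it to each $v\in V$ by a separate path of $\kappa(v)$ tree arcs, which we call the *leg* of $v$. This uses at most $2\nu+1\le n/4+1$ nodes. Attach $q=\lfloor n/(4I)\rfloor\ge n/(8I)$ *spare leaves* to each input. Attach the remaining $p\ge n/2-1\ge n/4$ nodes to $\rho$, also as spare leaves. This defines $T$. The leg of an input has one arc, so $T$ has depth two.

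For each arc $(u,v)\in E$, add a nontree arc between $u$ and $v$, called a *wire*. For each supply held at $v$, add a nontree arc between a spare leaf of $v$ and a spare leaf of $\rho$. We can use a different pair of leaves for each supply, because

$$pq\ge \frac{n^2}{32I}\ge \frac{m}{16I}\ge R.$$

The graph is simple and has at most $n-1+2\nu+m/16<m$ arcs. Add arcs between nonadjacent nodes until it has exactly $m$.

Give each supply arc the cost of its supply. Choose $U$ larger than the absolute value of every supply cost on $J$. Let $C$ consist of the wires and the tree arcs incident to spare leaves. Give the arcs of $C$ the cost $-U$, and give all remaining arcs the cost $U$.

Let $F$ be a set of supply arcs, and consider when $C\cup F$ is matchable. The tree arcs at spare leaves must be assigned to themselves. A supply held at $v$ must then use the leg of $v$. A wire between $u$ and $v$ may use any arc in the leg of $u$ or in the leg of $v$. By Lemma 1, $C\cup F$ is matchable if and only if $F$ is routable. In particular, $C$ is matchable.

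For $\lambda\in J$, the greedy algorithm on $\mathcal M$ therefore selects all of $C$, then a minimum cost basis of the routing matroid, and then a fixed number of arcs of cost $U$. The total cost is $h(\lambda)$ plus a constant. Since $c(T)$ is constant, Property 1 completes the proof. ♦

We need two simple tools for counting the breakpoints of $h$. Call the supply costs *generic* if no two of them are the same function, and if for each $\lambda$ at most one pair of them has equal values. For generic costs, let $B(\lambda)$ be the basis that the greedy algorithm finds in the routing matroid when the parameter is slightly larger than $\lambda$.

**Property 2.** *If the costs are generic and $\lambda<\lambda'$, then $h$ has at least $|B(\lambda')\setminus B(\lambda)|$ breakpoints in $(\lambda,\lambda']$.*

**Proof.** The sorted order changes only when two costs cross, and each crossing transposes two adjacent supplies. Whether the greedy algorithm selects a supply depends only on the set of supplies preceding it. Hence a crossing either leaves the basis unchanged or exchanges one of the two supplies for the other. An exchange changes the slope of $h$, and different crossings occur at different parameter values. ♦

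We say that a supply *reaches* a terminal if $D$ has a directed path from its input to that terminal.

**Property 3.** *Suppose that the costs are generic. If at $\lambda$ a supply $e$ is strictly the cheapest of the supplies that reach some terminal $o$, then $e\in B(\lambda)$.*

**Proof.** Let $F$ be the set selected before the greedy algorithm examines $e$. No member of $F$ reaches $o$. The paths routing $F$ therefore avoid every node on a path from the input of $e$ to $o$. Thus $F\cup\{e\}$ is routable. ♦

## 4. AN $\Omega(mn^{1/3}/\log^{2/3}n)$ LOWER BOUND

In this section, we construct a small supply network with many breakpoints. We first describe the idea. The costs are lines with $\Theta(k)$ integer slopes and $\Theta(k^2)$ integer intercepts for each slope, much as in the familiar grid examples for point-line incidences. Each terminal has a label $u\in\{0,\dots,k-1\}$ and a height $y$, and it is reached by one line of each slope. We want its cheapest line to change at almost every unit step of $\lambda$, and we want different terminals to prefer different lines.

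A natural plan is to let the terminals with label $u$ move from slope $-i$ to slope $-(i+1)$ at $\lambda=i+2u$. The network must then shift heights by $2ui$, so the effect of each bit of $u$ depends on the whole of $i$. We instead flip the bits of $u$ periodically as $i$ grows. For each $i$, the labels still receive distinct times. However, the shift caused by each bit is now periodic in $i$, and the network can forget one bit of $i$ whenever it chooses one bit of $u$. The flips disturb the order of the times, but we make them rare enough that most slopes are unaffected.

### Notation and Definitions

Fix an integer $L\ge2$, and put

$$k=2^L,\qquad M=128L,\qquad K=128k,\qquad H=2048k^2 .$$

For an integer $u$ with $0\le u<k$, let $u_0,\dots,u_{L-1}$ be its binary digits, with $u_0$ the least significant. We write $\oplus$ for bitwise exclusive or, and $\|i\|_P$ for the distance from $i$ to the nearest multiple of $P$. For $0\le \ell<L$ and integers $i\ge0$, define

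$$\psi_\ell(i)=2^{\ell+1}\,\|i\|_{M2^{\ell+1}},\qquad s_u(i)=\sum_{\ell=0}^{L-1}u_\ell\,\psi_\ell(i).$$

The function $\psi_\ell$ has period $M2^{\ell+1}$ and satisfies $\psi_\ell(i)\le2^{\ell+1}i$. Consequently,

$$0\le s_u(i)<2kK=H/8\qquad\text{for }0\le i\le K. \tag{2}$$

For $0\le i\le K$, let $\sigma(i)=\lfloor i/M\rfloor$. Since $K<Mk$, we have $\sigma(i)<k$. Define

$$\tau_u(i)=i+2\,(u\oplus\sigma(i)),\qquad \varphi(i)=\sum_{j=0}^{i-1}\bigl(j+2\sigma(j)\bigr).$$

**Property 4.** *For $0\le i<K$ and $0\le u<k$,*

$$\bigl[\varphi(i+1)+s_u(i+1)\bigr]-\bigl[\varphi(i)+s_u(i)\bigr]=\tau_u(i).$$

**Proof.** Let $\sigma_\ell$ be digit $\ell$ of $\sigma(i)$. This digit is zero exactly when $i\bmod M2^{\ell+1}$ is less than $M2^\ell$. Hence $\psi_\ell(i+1)-\psi_\ell(i)=2^{\ell+1}(1-2\sigma_\ell)$. The left side therefore equals

$$i+\sum_{\ell=0}^{L-1}2^{\ell+1}\bigl(\sigma_\ell+u_\ell-2u_\ell\sigma_\ell\bigr)=i+2\,(u\oplus\sigma(i)).\qquad ♦$$

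### The Network

The network is layered in the manner of the fast Fourier transform. It has the following nodes:

(i) an input $(i,b)$ for $0\le i\le K$ and $0\le b<H$;

(ii) a node $[\ell,w,r,y]$ for $0\le\ell\le L$, $\ 0\le w<2^{L-\ell}$, $\ 0\le r<M2^\ell$ and $0\le y<H$;

(iii) a terminal $\langle u,y\rangle$ for $0\le u<k$ and $0\le y<H$.

The input $(i,b)$ has an arc to $[L,0,i,b]$. For $0\le\ell<L$, the node $[\ell+1,w,r,y]$ has an arc to each of the two nodes

$$\bigl[\ell,\ \ 2w+\beta,\ \ r\bmod M2^\ell,\ \ (y-\beta\psi_\ell(r))\bmod H\bigr],\qquad\beta\in\{0,1\}. \tag{3}$$

Finally, the node $[0,u,r,y]$ has an arc to $\langle u,y\rangle$.

There are $I=(K+1)H\le129kH$ inputs and $kH$ terminals. Each of the $L+1$ layers has $MkH$ nodes. Thus

$$\nu=\Theta(L^2k^3). \tag{4}$$

**Lemma 3.** *If $y<7H/8$, then the inputs that reach $\langle u,y\rangle$ are exactly $(i,\,y+s_u(i))$ for $0\le i\le K$.*

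**Proof.** A path from $(i,b)$ to a terminal with label $u$ must choose $\beta=u_\ell$ on entering layer $\ell$. In layer $\ell+1$, its third coordinate is $r=i\bmod M2^{\ell+1}$, so that $\psi_\ell(r)=\psi_\ell(i)$. By (3), the path ends at height $(b-s_u(i))\bmod H$. This height is $y$ exactly when $b\equiv y+s_u(i)\pmod H$. By (2), the number $y+s_u(i)$ already lies in $[0,H)$. ♦

We associate with the input $v=(i,b)$ the linear function

$$f_v(\lambda)=\varphi(i)+b-i\lambda .$$

### Regular Indices and Events

The sequence $\tau_u(0),\tau_u(1),\dots$ need not be increasing. We show that most of its terms are nevertheless larger than all earlier terms and smaller than all later ones. Call an index $i$ with $0\le i<K$ *regular* if

$$\|i\|_{M2^\ell}\ge2^{\ell+2}\qquad\text{for }\ell=0,1,\dots,L-1.$$

**Lemma 4.** *There are at least $112k$ regular indices. If $i$ is regular, $0\le j<K$ and $j\ne i$, then for every label $u$ the difference $\tau_u(j)-\tau_u(i)$ is nonzero and has the sign of $j-i$.*

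**Proof.** Fix $\ell$, and divide the nonnegative integers into consecutive blocks of length $M2^\ell$. At most $K/(M2^\ell)+1$ blocks meet $[0,K)$. Each block contains fewer than $2^{\ell+3}$ indices that violate the condition for this $\ell$. Summing over $\ell$, we find at most $8KL/M+8k=16k$ irregular indices among the $128k$.

Now let $i$ be regular. If $\sigma(j)=\sigma(i)$, then $\tau_u(j)-\tau_u(i)=j-i$. Otherwise, let $\ell$ be the highest digit in which $\sigma(i)$ and $\sigma(j)$ differ. Then $i$ and $j$ lie in different blocks of length $M2^\ell$, so the closed interval between them contains a multiple of $M2^\ell$. By regularity, $|j-i|\ge2^{\ell+2}$. On the other hand, $u\oplus\sigma(i)$ and $u\oplus\sigma(j)$ agree in all digits above $\ell$, and so

$$2\,\bigl|(u\oplus\sigma(j))-(u\oplus\sigma(i))\bigr|<2^{\ell+2}.$$

The term $j-i$ therefore determines the sign. ♦

An *event* is a triple $(i,u,y)$ of integers in which $i$ is regular, $0\le u<k$ and $0\le y<7H/8$. Its *time* is $\tau_u(i)$, an integer in $[0,130k)$. Its *old input* is $(i,\,y+s_u(i))$, and its *new input* is $(i+1,\,y+s_u(i+1))$. Let $g_x$ be the number of events with time $x$. By Lemma 4,

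$$\sum_{x=0}^{130k-1}g_x\ \ge\ 112k\cdot k\cdot\frac{7H}{8}=98k^2H. \tag{5}$$

**Lemma 5.** *(a) Let $(i,u,y)$ be an event with time $x$. Among the inputs $v$ that reach $\langle u,y\rangle$, the old input minimizes $f_v(x-\frac12)$ and the new input minimizes $f_v(x+\frac12)$. In each case, every other value is larger by at least $\frac12$.*

*(b) The old and new inputs of the events with time $x$ are $2g_x$ distinct inputs.*

**Proof.** By Lemma 3, the inputs in part (a) are $v_j=(j,\,y+s_u(j))$ for $0\le j\le K$. Property 4 gives

$$f_{v_{j+1}}(\lambda)-f_{v_j}(\lambda)=\tau_u(j)-\lambda\qquad\text{for }0\le j<K.$$

By Lemma 4, we have $\tau_u(j)\le x-1$ for $j<i$ and $\tau_u(j)\ge x+1$ for $j>i$. At $\lambda=x-\frac12$, the differences are thus at most $-\frac12$ for $j<i$ and at least $\frac12$ for $j\ge i$. At $\lambda=x+\frac12$, they are at most $-\frac12$ for $j\le i$ and at least $\frac12$ for $j>i$. This proves (a).

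For part (b), the two inputs of one event are clearly different. Suppose that events $(i,u,y)$ and $(i',u',y')$ with time $x$ share an input. Then $|i-i'|\le1$. Both $i$ and $i'$ have the parity of $x$, so $i=i'$. The equation $\tau_u(i)=\tau_{u'}(i)$ now gives $u=u'$, and the second coordinate of the shared input gives $y=y'$. ♦

### Repeating the Construction

To make use of all $m$ arcs, we run the network for $R$ rounds with fresh supplies in each round. As in the packing argument of Eppstein [2023], we place the rounds along the sides of a concave polygonal chain. Let $\Delta=520k$. At each input $v$, place supplies $(v,0),\dots,(v,R-1)$ with the costs

$$c_{v,t}(\lambda)=f_v(\lambda-t\Delta)+4K(\Delta t^2-2t\lambda). \tag{6}$$

Suppose that $\lambda=t\Delta+\xi$, where $|\xi|\le130k=\Delta/4$. For $v=(i,b)$ and $t'\ne t$,

$$c_{v,t'}(\lambda)-c_{v,t}(\lambda)=i(t'-t)\Delta+4K\bigl[(t'-t)^2\Delta-2(t'-t)\xi\bigr]\ \ge\ K\Delta\,|t'-t|\ \ge\ 1.$$

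Thus $(v,t)$ is the cheapest supply at $v$. By (6), its cost is $f_v(\xi)$ plus a term that does not depend on $v$. Lemma 5(a) now gives the following statement.

**Property 5.** *Let $0\le t<R$, and let $(i,u,y)$ be an event with time $x$, old input $v$ and new input $v'$. The cheapest supply that reaches $\langle u,y\rangle$ is $(v,t)$ at $\lambda=t\Delta+x-\frac12$, and it is $(v',t)$ at $\lambda=t\Delta+x+\frac12$. In both cases it is cheapest by a margin of at least $\frac12$.*

We next make the costs generic. Let $S=RI$ be the number of supplies. We add to each cost a constant of the form $a/(4S^4)$, where $a\in\{0,1,\dots,S^4\}$. These constants lie in $[0,\frac14]$, so the supplies in Property 5 remain strictly cheapest.

Genericity can fail only if two parallel lines coincide, or if two different pairs of nonparallel lines cross at the same $\lambda$. Each possibility is a linear equation in the added constants. The equation is nontrivial; in the second case this is because some line belongs to only one of the pairs. There are at most $S^4$ such equations. Choose the constants one at a time. Each equation excludes at most one value of the last constant that occurs in it, so an admissible value is always available.

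### Counting the Breakpoints

Fix a round $t$ and an integer $x\in[0,130k)$. Put $B=B(t\Delta+x-\frac12)$ and $B'=B(t\Delta+x+\frac12)$. By Properties 3 and 5 and Lemma 5(b), the set $B\cup B'$ has at least $2g_x$ members. Since there are $kH$ terminals, $|B|\le kH$. Hence

$$|B'\setminus B|=|B\cup B'|-|B|\ \ge\ 2g_x-kH.$$

This estimate makes no assumption about the terminals that have no event at time $x$.

The intervals $(t\Delta+x-\frac12,\ t\Delta+x+\frac12]$ are pairwise disjoint. By Property 2 and (5), the number of breakpoints of $h$ in $J=(-1,R\Delta)$ is at least

$$R\,(196k^2H-130k^2H)=66Rk^2H\ \ge\ \tfrac12RIk. \tag{7}$$

Now let $n$ be sufficiently large, and let $2n\le m\le n(n-1)/2$. Choose the largest $L$ for which $8\nu\le n$. By (4),

$$k=\Omega\bigl((n/\log^2n)^{1/3}\bigr).$$

Put $R=\lfloor m/(16I)\rfloor$. Since $m\ge16\nu\ge16I$, we have $R\ge m/(32I)$. By (7), the function $h$ has at least $mk/64$ breakpoints in $J$. Lemma 2 transfers all of them to $z$.

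Multiplying the supply costs by $4S^4$ makes their coefficients integers and does not move the breakpoints. Since $k$, $R$ and $S$ are at most $m$, these integers are bounded by a polynomial in $m$. The constant $U$ in Lemma 2 can be taken to be such an integer as well. We have established our main result.

**Theorem 2.** *There are absolute constants $\gamma>0$ and $n_0$ with the following property. Whenever $n\ge n_0$ and $2n\le m\le n(n-1)/2$, some instance of the parametric inverse spanning tree problem on a simple graph with $n$ nodes and $m$ arcs has at least*

$$\gamma\, m\,n^{1/3}/\log^{2/3}n$$

*breakpoints. The given tree has depth two, the tree arcs have constant costs, and all cost coefficients are integers of $O(\log m)$ bits.*

Take $m=n(n-1)/2$, and recall the last paragraph of Section 2. Any algorithm that lists the pieces of $z$, or of a piecewise linear optimal solution, needs $\Omega(n^{7/3}/\log^{2/3}n)$ time in the worst case. The $O(n^2\log n)$ bound for a single cost vector therefore cannot be extended to this task.

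## 5. APPLICATION TO PAIRS OF SPANNING TREES

The same network gives a lower bound for the problem of finding two arc-disjoint spanning trees of minimum total cost. We allow parallel arcs in this section. The arc sets that are unions of two forests are the independent sets of a matroid. By a theorem of Nash-Williams [1964], a set $X$ is such a union if and only if every nonempty node set $Y$ spans at most $2|Y|-2$ arcs of $X$.

Let $n$ be sufficiently large and let $m\ge4n$. Choose $L$, $R$, the supply network and $J$ as at the end of Section 4. Let $U$ exceed the absolute value of every supply cost on $J$. Form a graph whose nodes are those of $V$, a root $\rho$, and enough additional nodes to make $n$ in all. It has the following arcs:

(i) the arcs of $E$ without their directions, and $2-\kappa(v)$ arcs from each $v\in V$ to $\rho$, all of cost $-U$;

(ii) for each supply, an arc from its input to $\rho$, with the cost of the supply;

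(iii) two arcs of cost $U$ from each node other than $\rho$ to $\rho$.

There are at most $3\nu+m/16+2n<m$ such arcs, and we add further arcs of cost $U$ to make $m$. The arcs in (iii) form two disjoint spanning trees. Hence the bases of the matroid are exactly the unions of two arc-disjoint spanning trees.

Let $C$ be the set of arcs in (i), and let $F$ be a set of supply arcs. We check the condition of Nash-Williams for $C\cup F$. A nonempty set $Y$ that avoids $\rho$ spans only arcs of $E$. Each of its nodes has at most two outgoing arcs in $D$, and by acyclicity one of them has none inside $Y$. Such a set always satisfies the condition.

The remaining conditions say that, for each set $Y$ avoiding $\rho$, the set $Y\cup\{\rho\}$ spans at most $2|Y|$ arcs of $C\cup F$. By Hall's theorem, they hold exactly when each arc of $C\cup F$ can be assigned to an endpoint other than $\rho$, with at most two arcs assigned to any node. The arcs of $C$ from $v$ to $\rho$ use $2-\kappa(v)$ of the two places at $v$, which leaves $\kappa(v)$. By Lemma 1, $C\cup F$ is independent if and only if $F$ is routable.

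The greedy argument of Lemma 2 now shows that the minimum cost of a basis equals $h$ plus a constant on $J$. It therefore has at least $mk/64$ breakpoints. Dey's theorem, applied with rank $2n-2$, supplies the upper bound in our final result.

**Theorem 3.** *Let $n$ be sufficiently large and let $m\ge4n$. Consider graphs with $n$ nodes and $m$ arcs, parallel arcs allowed, that contain two arc-disjoint spanning trees and have arc costs linear in $\lambda$. The minimum total cost of two such trees always has $O(mn^{1/3})$ breakpoints, and for some of these graphs it has $\Omega(mn^{1/3}/\log^{2/3}n)$ breakpoints.*
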